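\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\Set}{\mathsf{Set}}
\newcommand{\Ctx}{\mathsf{Ctx}}
\newcommand{\Bool}{\mathsf{Bool}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\seq}{\mathbin{;}}
\newcommand{\del}{\mathord{!}}

\title{Compositional Game Theory, Axiomatically}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Atkey et al.\ construct a symmetric monoidal category of open games from a symmetric monoidal base and a commutative monoid of equilibrium values. We extend their construction and prove converses to it. We study \emph{composition laws}: symmetric monoidal structures on open games which treat strategies and plays as usual, read equilibrium functions by closing up a game with a context, and ignore duplication of strategies. Over every base, a commutative monoid with a suitable idempotent endomorphism gives a law, and the trivial endomorphism gives the known one. Over a class of bases which includes those of pure and Bayesian open games, these are exactly the \emph{local} laws, for an arbitrary set of values. Over the same bases, and without assuming locality, there are exactly two monotone Boolean laws. One computes Nash equilibria and the other computes equilibria in dominant strategies.
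\end{abstract}

\section{Introduction}

Open games~\cite{GHWZ} are the morphisms of a symmetric monoidal category, so a large game can be assembled from small ones and its equilibria computed along the way. The game theory enters through one rule, which gives the equilibrium function of a composite. Suppose that $G$ and $H$ are composed and placed in a context. Write $p(j,l)$ for the value of the equilibrium function of $G$ at its strategy $j$ when $H$ uses $l$, and $q(j,l)$ for that of $H$ at $l$ when $G$ uses $j$. The usual rule gives the profile $(j,l)$ the value $p(j,l)\,q(j,l)$. For truth values under conjunction, this is Nash equilibrium. Atkey, Gavranovi\'c, Ghani, Kupke, Ledent and Nordvall Forsberg~\cite[Theorem~34]{AGGKLN} derive from their theory of arrows, bimodules and gradings that the rule yields a symmetric monoidal category for every symmetric monoidal base $\cC$ and every commutative\footnote{The statement there says ``monoid''. Commutativity is used in the proof, through their Theorem~23, and is necessary because scalars commute.} monoid $M$ of values. This is an existence theorem. It does not say which other rules work on the same games.

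We address that question by fixing the games and treating their composition as the unknown. A \emph{composition law} (Definition~\ref{def:law}) is a symmetric monoidal structure with the usual strategies and plays, in which the equilibrium function of a game describes what happens when the game is closed up, and in which duplicating strategies has no effect. We do not assume that the value of a composite is determined by $p$ and $q$. There are three main results.
\begin{enumerate}
\item[(i)] Let $\nu$ be an idempotent endomorphism of $M$ with $a\cdot\nu a=a$. Its image is a semilattice, which we require to have the meets below. Over every base, the rule
\begin{equation}\label{eq:law}
 (j,l)\ \longmapsto\ p(j,l)\cdot q(j,l)\cdot\bigwedge_{l'}\nu\,p(j,l')\cdot\bigwedge_{j'}\nu\,q(j',l)
\end{equation}
is a composition law (Theorem~\ref{thm:exist}). The category of~\cite{AGGKLN} is the case $\nu\equiv1$.
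\item[(ii)] Call a law \emph{local} if the value of $(j,l)$ does not depend on the values the components give to their other strategies. Over a \emph{classical} base (Definition~\ref{def:classical}), such as sets with functions or with finitely supported stochastic maps, every local law has the form~\eqref{eq:law} for a unique monoid structure and a unique $\nu$ (Theorem~\ref{thm:local}).
\item[(iii)] Over a classical base there are exactly two monotone Boolean laws, namely Nash composition and dominant strategy composition (Theorem~\ref{thm:two}). Here locality is a conclusion.
\end{enumerate}
We also characterise the construction of~\cite{AGGKLN} itself. Over any Markov category, it gives exactly the laws that commute with all functions between strategy sets (Theorem~\ref{thm:pointwise}).

Besides~\cite{AGGKLN}, the nearest constructions are the Bayesian open games of Bolt, Hedges and Zahn~\cite{BHZ}, whose contexts we use, the double category and the categories with context of Hedges~\cite{Hmor,Hsem}, and the Nash product of Capucci et al.~\cite{CGHR}. Each starts from the Nash rule and verifies its coherence. We know of no earlier classification of the possible rules. In game theory, Nash equilibrium has been characterised by Peleg and Tijs~\cite{PT}, Brandl and Brandt~\cite{BB} and Crescenzi~\cite{Cre}, among others. Invariance under duplication is borrowed from that tradition, where it is part of the consequentialism axiom of~\cite{BB}. Those results concern solution concepts for games with preferences and include a rationality axiom, whereas our components carry arbitrary predicates. A rigidity theorem of a similar spirit, for products of probability measures, is due to Bloch and Fritz~\cite{BF}.

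\section{Optics and Contexts}

Fix a symmetric monoidal category $\cC$. We write composition in diagrammatic order, suppress associators and unitors, and compute coends in a larger universe if necessary. Let $A$ be the symmetric monoidal category of optics over $\cC$~\cite{Riley}. Its objects are pairs of objects of $\cC$, tensored componentwise, and
\[
 A((B,S),(B',R))=\int^{P\in\cC}\cC(B,P\otimes B')\times\cC(P\otimes R,S).
\]
We call $P$ the residual, and the two morphisms the forward and backward parts. We write $B$ for $(B,I)$, so that morphisms of $\cC$ are optics.

\begin{definition}[Context~\cite{BHZ}]
The contexts for morphisms $X\to Y$ of $A$ are the elements of
\[
 \Ctx(X,Y)=\int^{\Theta\in A}A(I,\Theta\otimes X)\times A(\Theta\otimes Y,I).
\]
For $c=(\Theta,x,k)$ we put $c[f]=x\seq(\Theta\otimes f)\seq k$. The trivial context $(I,\id,\id)$ is written $*$.
\end{definition}

If $W(-)$ is an expression in $A$ with one hole, a context $c$ for $W$ induces a context $c[W(-)]$ for the hole. The basic cases are
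\[
 c[f\seq-]=(\Theta,\,x\seq(\Theta\otimes f),\,k),\qquad
 c[-\seq f]=(\Theta,\,x,\,(\Theta\otimes f)\seq k),
\]
and $c[f\otimes-]=(\Theta\otimes Z',\,x\seq(\Theta\otimes f\otimes X),\,k)$ for $f:Z\to Z'$, with $c[-\otimes f]$ obtained by symmetry. Expressions that are equal by the symmetric monoidal axioms induce the same context. Indeed, the two sides of an axiom give triples which differ only in whether morphisms running beside the hole are placed in $x$ or in $k$, and the coend identifies these. This standard fact also underlies~\cite{AGGKLN,BHZ}.

Recall that in a \emph{Markov category}~\cite{Fritz} the unit $I$ is terminal, with discard maps $\del:B\to I$, and objects carry commutative comonoids $\Delta:B\to B\otimes B$ compatible with the tensor. In this case $A(I,(B,S))\cong\cC(I,B)$ and $A((B,R),I)\cong\cC(B,R)$~\cite[\S3]{CGHR}.

\begin{lemma}\label{lem:ctx}
If $\cC$ is a Markov category, then
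\[
 \Ctx((B,S),(B',R))\cong\int^{P\in\cC}\cC(I,P\otimes B)\times\cC(P\otimes B',R).
\]
This is $\cC(I,B)$ if $R=I$, it is $\cC(B',R)$ if $B=I$, and it is a singleton if both hold.
\end{lemma}
\begin{proof}
Send $((P,P'),\pi,k)$ to $(P,\pi,k\seq(\del\otimes R))$. Sliding an optic on the left amounts to sliding its forward part, with the residual discarded, on the right. So the map is well defined. Its inverse takes $P'=I$, as one sees by sliding the optic $(P,I)\to(P,P')$ with identity forward part and discarding backward part. The special cases follow from terminality of $I$ and the Yoneda lemma.
\end{proof}

We treat two conventions at once. The \emph{admissible} sets, which will serve as strategy sets, are either all sets or all finite sets.

\begin{definition}[Classical base]\label{def:classical}
A Markov category is \emph{classical} if the following hold.
\begin{enumerate}
\item It has coproducts indexed by nonempty admissible sets, and $\otimes$ preserves them. We write $K$ also for the coproduct of $K$ copies of $I$. Thus functions give morphisms, and $J\otimes K\cong J\times K$.
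\item The states $I\to K$ can be identified with a set of finitely supported probability distributions on $K$, so that coprojections are point masses, functions act by pushforward, and $\otimes$ forms product distributions.
\end{enumerate}
We call the point masses \emph{points} and write them $l:I\to K$.
\end{definition}

\begin{example}
Under either convention, $\Set$, topological spaces, and the Kleisli category of the finite distribution monad are classical. The first gives pure open games and the last gives Bayesian open games. With finite strategy sets, the category of measurable spaces and Markov kernels is also classical.
\end{example}

\section{Open Games and Composition Laws}

\subsection{The axioms}

Fix a set $M$ with a distinguished element $1$. No multiplication is given.

\begin{definition}[Open game]
A game $G:X\to Y$ consists of an admissible set $J_G$ of \emph{strategies}, a \emph{play} $G_j\in A(X,Y)$ for each $j\in J_G$, and an equilibrium function $E_G:J_G\times\Ctx(X,Y)\to M$, whose values we call \emph{verdicts}.
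\end{definition}

A game $I\to I$ is \emph{closed}. We regard an optic as a \emph{pure} game, with one strategy and constant verdict $1$. A function $s:J'\to J_G$ gives a game $s^*G$ by reindexing plays and verdicts. If $s$ is surjective, $s^*G$ is a \emph{duplicate} of $G$.

\begin{definition}[Composition law]\label{def:law}
A \emph{composition law} assigns to games of suitable types games $G\seq H$ and $G\otimes H$, with strategy set $J_G\times J_H$ and plays $G_j\seq H_l$ and $G_j\otimes H_l$, such that:
\begin{enumerate}
\item[(L1)] Pure games compose and tensor as in $A$. With the pure identities and structure maps, the symmetric monoidal axioms hold up to the canonical bijections between products of strategy sets.
\item[(L2)] $E_{c[G]}(j,*)=E_G(j,c)$ for every triple representing a context $c$.
\item[(L3)] $s^*G\seq t^*H=(s\times t)^*(G\seq H)$ for all surjections $s,t$, and likewise for $\otimes$.
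\end{enumerate}
\end{definition}

As in~\cite{AGGKLN}, identifying games along bijections of strategy sets turns a law into a symmetric monoidal category containing $A$. Axiom (L2) states the meaning of the equilibrium function: the verdict in a context is the verdict of the resulting closed game. Games without strategies compose in only one way, so in proofs we assume strategy sets to be nonempty.

\begin{definition}
A law is
\begin{itemize}
\item \emph{pointwise} if (L3) holds for all functions $s,t$;
\item \emph{local} if $E_{G\seq H}((j,l),-)$ is unchanged when $E_G(j',-)$ for $j'\ne j$ and $E_H(l',-)$ for $l'\ne l$ are altered;
\item \emph{monotone}, for an ordered $M$, if $G\le G'$ and $H\le H'$ imply $G\seq H\le G'\seq H'$. Here $G\le G'$ means that the strategies and plays agree and $E_G\le E_{G'}$.
\end{itemize}
\end{definition}

The \emph{matrices} of $G\seq H$ in a context $c$ are
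\[
 p(j,l)=E_G(j,c[-\seq H_l]),\qquad q(j,l)=E_H(l,c[G_j\seq-]).
\]
Those of $G\otimes H$ are defined in the same way. They do not depend on a law.

\begin{lemma}\label{lem:pure}
Under any law, if $W(-)$ is built from pure games then $E_{W(G)}(j,c)=E_G(j,c[W(-)])$. A law is determined by the verdicts at $*$ of its composites $I\to Y\to I$. If a law is monotone, then so is its tensor.
\end{lemma}
\begin{proof}
By (L1), $c[W(G)]=c'[G]$ for $c'=c[W(-)]$. Apply (L2) to both sides. For the other claims use $G\otimes H=(G\otimes\id)\seq(\id\otimes H)$ and
\[
 c[G\seq H]=\big(x\seq(\Theta\otimes G)\big)\seq\big((\Theta\otimes H)\seq k\big).\qedhere
\]
\end{proof}

\subsection{A family of laws}

Let $(M,\cdot,1)$ be a commutative monoid, and let $\nu$ be a monoid endomorphism satisfying
\begin{equation}\label{eq:spread}
 \nu\nu a=\nu a,\qquad a\cdot\nu a=a.
\end{equation}
Then $\nu a\cdot\nu a=\nu a\cdot\nu\nu a=\nu a$. So $\nu(M)$ is a semilattice, with $e\le e'$ when $ee'=e$, and its binary meet is multiplication.

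\begin{definition}[Spread]
A \emph{spread} on $M$ is an endomorphism $\nu$ satisfying~\eqref{eq:spread} such that every family in $\nu(M)$ indexed by a nonempty admissible set has a meet in $\nu(M)$.
\end{definition}

The last condition is automatic for finite strategy sets. When $M$ is a semilattice, the endomorphisms satisfying~\eqref{eq:spread} are the familiar nuclei. One may read $\nu a$ as the part of a verdict which counts even if it arises against a strategy that the opponent does not use.

\begin{theorem}\label{thm:exist}
Let $\cC$ be any symmetric monoidal category, $M$ a commutative monoid and $\nu$ a spread. Formula~\eqref{eq:law}, applied to the matrices of $G\seq H$ and of $G\otimes H$, defines a local composition law.
\end{theorem}
\begin{proof}
Let $W$ be an expression built by $\seq$ and $\otimes$ from games $G_1,\dots,G_n$. Fix a context $c$ and a profile $\sigma$. For any profile $\tau$, let $e_i(\tau)$ be the verdict of $G_i$ on $\sigma_i$ in the context induced by $c$ when every other $G_r$ is replaced by its play at $\tau_r$. We claim that
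\begin{equation}\label{eq:closed}
 E_W(\sigma,c)=\prod_{i=1}^n\Big(e_i(\sigma)\cdot\bigwedge_\tau\nu\,e_i(\tau)\Big).
\end{equation}
For $n=1$ this is $a\cdot\nu a=a$. Otherwise $W$ is a composite or tensor of $W'$ and $W''$, and we split profiles as $\tau=(\tau',\tau'')$. By induction, its first matrix satisfies
\[
 p(\sigma',\tau'')=\prod_{i\in W'}\Big(e_i(\sigma',\tau'')\cdot\bigwedge_{\tau'}\nu\,e_i(\tau',\tau'')\Big).
\]
Since $\nu$ is multiplicative and fixes $\nu(M)$, we get $\nu\,p(\sigma',\tau'')=\prod_{i\in W'}\bigwedge_{\tau'}\nu\,e_i(\tau',\tau'')$. The meet of these over $\tau''$ is $\prod_{i\in W'}\bigwedge_\tau\nu\,e_i(\tau)$, which absorbs the meets occurring in $p(\sigma',\sigma'')$. So the two factors of~\eqref{eq:law} involving $p$ give the factors of~\eqref{eq:closed} for $W'$. In the same way $q$ gives those for $W''$.

Pure games contribute $1$ to~\eqref{eq:closed}, and the two sides of a symmetric monoidal axiom induce the same contexts for every other component. This proves (L1) and (L2). A meet depends only on the set of its terms, which proves (L3). Locality is immediate from~\eqref{eq:law}.
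\end{proof}

\begin{example}\label{ex:two}
The spread $\nu\equiv1$ gives the law of~\cite[Theorem~34]{AGGKLN}. On $\Bool=\{0<1\}$ with conjunction we call it the \emph{Nash law}. The only other spread on this monoid is the identity, which gives the \emph{dominance law}. By~\eqref{eq:closed}, it accepts a profile when each component accepts its own strategy against all strategies of the others. For utility maximising players, this is equilibrium in dominant strategies. Both laws are monotone.
\end{example}

\section{Choosers}

We now work in the opposite direction, starting from an arbitrary law. We first treat games with one strategy, and then study how a set of strategies is attached to them.

\subsection{Games with one strategy}

Let $\cC$ be a Markov category. By Lemma~\ref{lem:ctx}, a closed game with one strategy is just an element of $M$. Scalars in a monoidal category commute, so the law makes $M$ a commutative monoid with unit $1$. We call it the \emph{induced} monoid.

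\begin{lemma}\label{lem:one}
If $g$ and $h$ each have one strategy, the verdict of $g\seq h$ in any context is the product $pq$ of its matrices in the induced monoid.
\end{lemma}
\begin{proof}
The reduction in Lemma~\ref{lem:pure} preserves matrices, so assume $g:I\to(B,R)$ and $h:(B,R)\to I$. Let their plays be $\pi:I\to B$ and $k:B\to R$, so that $p=E_g(k)$ and $q=E_h(\pi)$. Let $\hat k:(B,R)\to B$ be the optic with forward part $\Delta$ and backward part $k$.

The contexts for $(B,R)\to I$ and for $B\to I$ are both the states of $B$. Let $h':B\to I$ have the same equilibrium function as $h$. Then $h=\hat k\seq h'$ by Lemma~\ref{lem:pure}. The game $g\seq\hat k:I\to B$ has play $\pi$ and only one context, in which its verdict is $p$. It is therefore the closed game $p$ followed by the pure game $\pi$. Hence $g\seq h=p\seq(\pi\seq h')=pq$.
\end{proof}

\begin{theorem}\label{thm:pointwise}
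Over a Markov category, the pointwise laws are exactly the laws of Theorem~\ref{thm:exist} with $\nu\equiv1$. They correspond bijectively to the commutative monoid structures on $M$ with unit $1$.
\end{theorem}
\begin{proof}
Under a pointwise law, the verdict of $G\seq H$ on $(j,l)$ is that of $j^*G\seq l^*H$, and Lemma~\ref{lem:one} applies. Conversely, the law with $\nu\equiv1$ is pointwise and induces the given monoid.
\end{proof}

\subsection{Attaching strategies}

From here to the end of Section~\ref{sec:bool}, $\cC$ is classical. A game $I\to K$ has only one context, so its verdicts can be read off by composing with $\del$. For $w:K\to M$, let $V_w:I\to K$ have strategy set $K$, where the strategy $l$ plays the point $l$ and has verdict $w(l)$. The \emph{chooser} $U_K$ is the case $w\equiv1$.

The game $U_K\seq\del$ is a duplicate of $\id_I$. By (L3), $V_w\otimes U_K=V_{w'}$ with $w'(j,l)=w(j)$. In particular $U_J\otimes U_K=U_{J\times K}$.

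A law could conceivably consult a game at mixed states which a chooser never produces. The next lemma excludes this.

\begin{lemma}\label{lem:mixed}
For $H:K\to I$, the game $U_K\seq H$ depends only on $J_H$ and the verdicts of $H$ at points.
\end{lemma}
\begin{proof}
Fix $J_H$. Call a set $Z$ of states of $K$ \emph{sufficient} if $U_K\seq H$ depends only on the verdicts of $H$ at states in $Z$. We make three observations.

First, sufficient sets are closed under binary intersection. If $H$ and $H'$ agree on $Z\cap Z'$, compare both with the game that agrees with $H$ on $Z$ and with $H'$ elsewhere.

Second, the image of a sufficient set under a surjection $s:K'\to K$ is sufficient. Indeed $U_{K'}\seq s=s^*U_K$, so $U_{K'}\seq(s\seq H)$ is a duplicate of $U_K\seq H$.

Third, the product states of $N\times N'$ are sufficient. We have $U_{N\times N'}\seq H=U_N\seq H'$ with $H'=(N\otimes U_{N'})\seq H$. The verdicts of $H'$ at $\pi$ are those of $U_{N'}\seq((\pi\otimes N')\seq H)$. The verdicts of $(\pi\otimes N')\seq H$ at $\rho$ are in turn those of $H$ at $\pi\otimes\rho$.

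Now let $\Gamma$ be an abelian group on an admissible set. Apply these observations to $\Gamma\times\Gamma$ and its bijections $(x,y)\mapsto(x,y-x)$ and $(x,y)\mapsto(x-y,y)$. We obtain a sufficient set consisting of joint distributions of pairs $(\xi,\zeta)$ for which $\xi$, $\zeta$ and $\xi+\zeta$ are pairwise independent. If $\xi$ takes two values $x\ne x'$, conditioning $\xi+\zeta$ on them shows that the distribution of $\zeta$ is invariant under translation by $x-x'$. The same holds with $\xi$ and $\zeta$ exchanged.

If $K$ is infinite, let $\Gamma$ be free abelian on $K$. No finitely supported distribution is invariant under a nonzero translation, so the points of $\Gamma\times\Gamma$ are sufficient. Push them forward along a surjection to $K$.

If $K$ is finite with $|K|\ge2$, let $\Gamma=\mathbb Z/n$ for a prime $n$ with $n^2>|K|$. Our sufficient set then contains only points and possibly the uniform distribution. Choose two surjections $\Gamma\times\Gamma\to K$ under which the uniform distribution has different images, and intersect the two resulting sufficient sets. The case $|K|=1$ is trivial.
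\end{proof}

We can therefore define an operator $L$ on matrices $p:J\times K\to M$, with rows indexed by $J$ and columns by $K$. Take any $H:K\to I$ with strategy set $J$ and $E_H(j,l)=p(j,l)$ at the points $l$. Let $L(p)(j,l)$ be the verdict of $U_K\seq H$ on the strategies $l$ and $j$. We write $\theta:M^K\to M^K$ for the case of a single row.

By (L3), $L$ commutes with permuting and duplicating rows and columns. Since $U_1=\id_I$, it fixes every matrix whose columns are all equal. In particular, $\theta$ fixes constants.

\begin{lemma}[Chooser rule]\label{lem:chooser}
Suppose that $U_K$ occurs in an expression for a closed game. Let $p(-,l)$ be the verdicts of the closed game obtained by replacing this occurrence with the point $l$. Then the verdicts of the original game are $L(p)$.
\end{lemma}
\begin{proof}
By (L1), a constituent with domain $I$ can be moved to the front. This writes the original game as $U_K\seq H$ and the modified game as $l\seq H$. Now use (L2).
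\end{proof}

Several choosers can be treated as one in this rule, because $U_J\otimes U_K=U_{J\times K}$. For a game $G$, let $G^\theta$ have the same strategies and plays, and verdicts $E_{G^\theta}(-,c)=\theta(E_G(-,c))$.

\begin{lemma}\label{lem:internal}
For $G:X\to Y$ with strategy set $J$, there is a game $g:J\otimes X\to Y$ with one strategy such that $(j\otimes X)\seq g=j^*G$ for all $j$. It satisfies $(U_J\otimes X)\seq g=G^\theta$. If $E_G\equiv1$, it can be taken pure.
\end{lemma}
\begin{proof}
Represent each $G_j$ with a residual $P_j$. Since $\otimes$ preserves coproducts, these representatives assemble into an optic $J\otimes X\to Y$ with residual $\coprod_jP_j$. Sliding the $j$th coprojection shows that it restricts to $G_j$ at the point $j$. This is the play of $g$.

The map $(j,c)\mapsto c[(j\otimes X)\seq-]$ is injective. In the description of Lemma~\ref{lem:ctx}, the marginal on $J$ recovers $j$, and discarding $J$ recovers $c$. Give $g$ the verdict $E_G(j,c)$ at these contexts and $1$ elsewhere. The first equation follows from Lemma~\ref{lem:pure}, and the second from (L2) and the chooser rule.
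\end{proof}

\begin{proposition}\label{prop:master}
If $p,q$ are the matrices of $G\seq H$ in $c$, then the verdicts of $G^\theta\seq H^\theta$ in $c$ are $\theta(pq)$. Here $pq$ is the entrywise product, regarded as one vector indexed by $J_G\times J_H$.
\end{proposition}
\begin{proof}
Factor $G^\theta$ and $H^\theta$ by Lemma~\ref{lem:internal}, close with $c$, and apply the chooser rule to both choosers together. Substituting $(j,l)$ leaves $c[j^*G\seq l^*H]$, whose verdict is $p(j,l)q(j,l)$ by Lemma~\ref{lem:one}.
\end{proof}

\section{Local Laws}

In the next two lemmas the law is local. We extract a spread from $\theta$.

\begin{lemma}\label{lem:mult}
We have $\theta(ww')=\theta(w)\theta(w')$. On functions $K\times N\to M$, the operator $\theta$ may be applied one variable at a time, in either order.
\end{lemma}
\begin{proof}
Let $h:K\to I$ have one strategy and verdicts $w'$ at points. By Proposition~\ref{prop:master}, $V_{\theta w}\seq h$ has verdicts $\theta(ww')$. Fix $l$, and put $a=(\theta w)(l)$ and $b=(\theta w')(l)$. By locality, the verdict on $l$ is unchanged if we replace $\theta w$ with the constant $a$. This turns the composite into $a\seq(U_K\seq h)$. By locality again, we may replace $U_K\seq h$ with a duplicate of $b$. So the verdict is $ab$.

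Locality also shows that $L$ applies $\theta$ to each row: to compute one row, replace all the other rows with copies of it. The second claim now follows by applying the chooser rule to the factors of $U_K\otimes U_N$ in turn.
\end{proof}

\begin{lemma}\label{lem:theta}
There is a spread $\nu$ on the induced monoid such that
$(\theta w)(l)=w(l)\cdot\bigwedge_{l'}\nu\,w(l')$.
\end{lemma}
\begin{proof}
Define $\beta$ and $\nu$ by $\theta(a,1)=(\beta a,\nu a)$. Both are endomorphisms by Lemma~\ref{lem:mult}. Using duplication, the first coordinates of
\[
 \theta(a,a,1)=\theta(a,1,1)\,\theta(1,a,1)\qquad\text{and}\qquad(a,a)=\theta(a,1)\,\theta(1,a)
\]
give $\beta a=\beta a\cdot\nu a=a$. In particular $a\cdot\nu a=a$.

For $w:K\to M$, let $m(w)$ be the value of $\theta(w,1)$ at the added point $\bullet$ of $K+1$. The function $m$ is multiplicative. By duplication, $m(w)$ depends only on the set $w(K)\cup\{1\}$, and it is $\nu a$ when this set is $\{a,1\}$. Duplicating the index $l$ gives
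\begin{equation}\label{eq:m}
 (\theta w)(l)=\theta(w,w(l))(\bullet)=\theta(w,1)(\bullet)\cdot\theta(1,w(l))(\bullet)=m(w)\,w(l).
\end{equation}

Consider the function on $(K+1)\times\{0,1\}$ which is $w$ on $K\times\{0\}$ and $1$ elsewhere. Evaluate $\theta$ of it at $(\bullet,1)$, first by~\eqref{eq:m} and then one variable at a time in each order. The three answers are
\[
 m(w)=\nu\,m(w)=m(\nu w).
\]
For constant $w$ this gives $\nu\nu=\nu$. Thus $\nu(M)$ is a semilattice containing $m(w)$.

It remains to show that $m(w)$ is the meet of the $\nu\,w(l)$. It is a lower bound, since
\[
 m(w)\cdot\nu\,w(l)=m(w,1)\,m(1,w(l))=m(w,w(l))=m(w).
\]
If $e\in\nu(M)$ is any lower bound, then $(\nu w)e$ is the constant family $e$. Hence $m(w)\,e=m((\nu w)e)=\nu e=e$, that is, $e\le m(w)$. Every family in $\nu(M)$ has the form $\nu w$, so all the required meets exist.
\end{proof}

\begin{theorem}\label{thm:local}
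Let $\cC$ be classical and let $M$ be any set with an element $1$. The construction of Theorem~\ref{thm:exist} is a bijection from pairs $(\cdot,\nu)$, consisting of a commutative monoid structure on $M$ with unit $1$ and a spread, to local composition laws.
\end{theorem}
\begin{proof}
The law built from $(\cdot,\nu)$ induces the given multiplication and has $\theta(a,1)=(a,\nu a)$. So the construction is injective.

Conversely, take a local law, with its induced monoid and the spread of Lemma~\ref{lem:theta}. Fix $G\seq H$, a context and a profile $(j,l)$, and let $p,q$ be the matrices. Obtain $G'$ and $H'$ by changing the verdicts of all strategies other than $j$ and $l$ to $1$. By Lemma~\ref{lem:theta}, $(G')^\theta$ agrees with $G$ on $j$, and $(H')^\theta$ agrees with $H$ on $l$.

By locality and Proposition~\ref{prop:master}, the verdict of $G\seq H$ on $(j,l)$ is therefore $\theta(p'q')(j,l)$, where $p',q'$ are the matrices of $G'\seq H'$. Now $p'$ is $p$ on row $j$ and $1$ elsewhere, while $q'$ is $q$ on column $l$ and $1$ elsewhere. Lemmas~\ref{lem:mult} and~\ref{lem:theta} turn this verdict into~\eqref{eq:law}. The tensors then agree by Lemma~\ref{lem:pure}.
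\end{proof}

\section{Monotone Boolean Laws}\label{sec:bool}

Let $M=\Bool$, and fix a monotone law, which we do not assume to be local. We say that a strategy is \emph{accepted} or \emph{rejected} according as its verdict is $1$ or $0$. The induced monoid is conjunction, since $0\cdot0\le0\cdot1=0$. The operators $L$ and $\theta$ are monotone. Write $2=\{0,1\}$.

\begin{lemma}\label{lem:dichotomy}
Either the law is the Nash law, or $\theta w=0$ for every vector $w$ with a zero entry.
\end{lemma}
\begin{proof}
Every nonconstant vector is a duplicate of $(0,1)$, so $\theta(0,1)$ determines $\theta$. If $\theta(0,1)=(1,0)$, monotonicity fails for $(0,0,1)\le(0,1,1)$.

If $\theta(0,1)=(1,1)$, then $V_{(0,1)}^\theta=U_2$. Let $h:2\to I$ have one strategy and verdicts $(1,0)$ at points. Proposition~\ref{prop:master} says that $U_2\seq h$ has verdicts $\theta(0,0)=(0,0)$. By definition its verdicts are $\theta(1,0)=(1,1)$, a contradiction.

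If $\theta(0,1)=(0,1)$, then $\theta$ is the identity, and Proposition~\ref{prop:master} gives the Nash law. The remaining case is $\theta(0,1)=(0,0)$.
\end{proof}

Until Theorem~\ref{thm:two}, we assume the second alternative. Most games are then not of the form $G^\theta$, so Proposition~\ref{prop:master} no longer determines the law. We find $L$ by bracketing small games in different ways.

\begin{lemma}\label{lem:bounds}
The operator $L$ preserves constant rows, and $L(p)=0$ if $p$ has a zero column. Moreover
\[
 L\begin{pmatrix}0&1\\1&1\end{pmatrix}=\begin{pmatrix}b&a\\1&1\end{pmatrix}\qquad\text{for some }b\le a.
\]
\end{lemma}
\begin{proof}
Replacing each entry by the minimum or by the maximum of its row gives matrices below and above $p$ which $L$ fixes. This proves the first claim. If column $l$ is zero, then $p$ lies below the matrix which is zero exactly on column $l$. That matrix is a duplicate of a single row which $\theta$ sends to $0$. Finally, compare the matrices with first rows $(0,0,1)\le(0,1,1)$ and second row $(1,1,1)$. This gives $(b,b,a)\le(b,a,a)$.
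\end{proof}

Let $S$ be the closed game with strategy set $2$ which accepts only $1$.

\begin{lemma}\label{lem:three}
We have $b=0$. If also $a=0$, then $S\seq S$ accepts $(1,1)$.
\end{lemma}
\begin{proof}
For $i\in2$, let $H^i:2\to I$ have strategy set $2$, with its only rejection being the strategy $0$ at the point $i$. Consider
\[
 T=U_2\seq\Delta\seq(H^0\otimes H^1),
\]
where $\Delta$ is the diagonal function, and write its profiles as $(y,x_0,x_1)$. Replacing the chooser with $y$ leaves the tensor of $S$ with a duplicate of $\id_I$, and this accepts exactly when $x_y=1$. By the chooser rule and preservation of constant rows, $T$ accepts $(y,1,1)$ and rejects $(y,0,0)$.

We also have $T=T'\seq H^1$, where $T'=U_2\seq\Delta\seq(H^0\otimes2):I\to2$ plays $y$. Since $T'\seq\del=U_2\seq H^0$, the verdicts of $T'$ are given by the right-hand matrix of Lemma~\ref{lem:bounds}. Those of $U_2\seq H^1$ are the same with the columns exchanged.

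If $b=1$, then $a=1$ and $T'$ is a duplicate of $U_2$. So $T$ is a duplicate of $U_2\seq H^1$, which accepts everything. This is a contradiction. If $a=b=0$, then $T'=S\seq U_2$, and $U_2\seq H^1$ is a duplicate of $S$. So $T$ is a duplicate of $S\seq S$, which must accept $(1,1)$.
\end{proof}

The next step compares two games with four components. In the first, two players can opt out of matching pennies. In the second, they must play it whenever two choosers say so.

\begin{lemma}\label{lem:four}
We have $a=0$. Consequently $L(p)(j,l)=\min_{l'}p(j,l')$ for every matrix $p$.
\end{lemma}
\begin{proof}
Suppose that $a=1$. Since $b=0$, the operator $L$ fixes every $2\times2$ matrix with exactly one zero. By monotonicity, $L(p)\le p$ for every $2\times2$ matrix $p$.

\emph{A player.} Say that a point $x$ \emph{wins} in a morphism $k$ with codomain $2$ if $x\seq k$ is the point $1$. Let $D:I\to(2,2)$ have strategy set $2$, with $x$ playing $x$. In the context $k:2\to2$, it rejects $x$ exactly when $1-x$ wins and $x$ does not. For functions $v_1,v_2:2\times2\to2$ we have
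\begin{equation}\label{eq:DD}
 (D\otimes D)\seq(v_1,v_2)\ \le\ (D\otimes U_2)\seq v_1,\qquad\text{with equality if }v_2\equiv1.
\end{equation}
For the inequality, use $D\le U_2\seq d$, where $d:2\to(2,2)$ has identity forward part and discarding backward part. For the equality, let $e:(2,2)\to2$ have identity forward part and the point $1$ as backward part. Then $(v_1,1)=(\id\otimes e)\seq v_1$ and $D\seq e=U_2$. The version of~\eqref{eq:DD} with the players exchanged holds by symmetry.

\emph{Two comparable games.} Let $f:(2\times2,2)\to(2\times2,2)$ have the diagonal as forward part and the backward part $(s,j,r)\mapsto[s=0\text{ or }r=1]$, where brackets denote truth values. Put
\[
 F=(D\otimes U_2)\seq f,\qquad F'=(U_2\otimes D)\seq f.
\]
In both games the profile $(s,j)$ plays $(s,j)$. The player $D$ controls $s$ in $F$ and $j$ in $F'$. We claim that $F\le F'$.

Fix a context $k$, and let $Z$ be the set of points that do not win in $f\seq k$. Then $Z\subseteq\{1\}\times2$. In the chooser rule, the matrix for $F\seq k$ has zero set $Z$. The matrix for $F'\seq k$ has zero set $Z$ if $|Z|=1$, and has no zeros otherwise. If $|Z|=1$, both matrices are fixed by $L$, so the verdicts agree. Otherwise $F'$ accepts everything in $k$. This proves the claim.

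\emph{Closing up.} Let $\kappa(s,j,t,l)=([t=0\text{ or }j=l],\,[s=0\text{ or }j\ne l])$. By monotonicity,
\begin{equation}\label{eq:FF}
 (F\otimes F)\seq\kappa\ \le\ (F'\otimes F')\seq\kappa.
\end{equation}
The costate $(f\otimes f)\seq\kappa$ is a pair of functions $(u_1,u_2)$. The first vanishes exactly when $s=t=1$ and $j\ne l$. The second vanishes exactly when $s=t=1$ and $j=l$.

On the left of~\eqref{eq:FF}, the choosers select $(j,l)$. For each selection, one of $u_1,u_2$ is constantly $1$ and the other vanishes only at $(s,t)=(1,1)$. By~\eqref{eq:DD} and the chooser rule, the remaining game has verdicts $L(p)=p$, where $p$ has its only zero at $(1,1)$. These verdicts do not depend on $(j,l)$. By the chooser rule again, the left side accepts every profile with $(s,t)\ne(1,1)$.

On the right, the choosers select $(s,t)$. The selection $(1,1)$ leaves $(D\otimes D)\seq([j=l],[j\ne l])$. By~\eqref{eq:DD} and the chooser rule, its verdicts are at most $L([j=l])\le[j=l]$. Likewise they are at most $[j\ne l]$. So this column is zero, and by Lemma~\ref{lem:bounds} the right side rejects everything. This contradicts~\eqref{eq:FF}, so $a=0$.

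For the last assertion, suppose that $p(j,l')=0$. After duplication, we may assume that $p$ has at least two rows and two columns. It lies below the matrix whose only zero is at $(j,l')$, which is a duplicate of the left-hand matrix of Lemma~\ref{lem:bounds}. Since $a=b=0$, row $j$ of $L(p)$ is zero. Rows of ones are preserved by the same lemma.
\end{proof}

\begin{lemma}\label{lem:referee}
Let $r:K\to I$ have one strategy, which is accepted at all points. Then $V_w\seq r$ accepts every $x$ with $w(x)=1$.
\end{lemma}
\begin{proof}
Fix $y_0\in K$, and let $\tau_x$ be the permutation exchanging $x$ and $y_0$. The bijection $\phi(x,y)=(x,\tau_xy)$ preserves the first coordinate, so $(V_w\otimes U_K)\seq\phi=\phi^*(V_w\otimes U_K)$. Hence
\[
 (V_w\otimes U_K)\seq\phi\seq(\del\otimes r)=\phi^*\big((V_w\seq\del)\otimes(U_K\seq r)\big).
\]
By Lemma~\ref{lem:mixed}, $U_K\seq r$ is a duplicate of $\id_I$. So the right side accepts $(x,y)$ whenever $w(x)=1$. By the chooser rule and Lemma~\ref{lem:four}, such an $x$ is still accepted when $U_K$ on the left is replaced with $y_0$. Since $\phi(x,y_0)=(x,x)$, the resulting game is $V_w\seq r$.
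\end{proof}

\begin{theorem}\label{thm:two}
Over a classical base there are exactly two monotone composition laws with values in $\Bool$: the Nash law and the dominance law.
\end{theorem}
\begin{proof}
These are distinct monotone laws by Example~\ref{ex:two} and Theorem~\ref{thm:local}. Consider a monotone law other than the Nash law, so that Lemmas~\ref{lem:bounds}--\ref{lem:referee} apply. Let $G:I\to Y$ and $H:Y\to I$ have strategy sets $J$ and $K$, and let $p,q$ be the matrices of $G\seq H$. By Lemma~\ref{lem:pure}, it suffices to show that $G\seq H$ accepts $(j,l)$ exactly when
\begin{equation}\label{eq:dom}
 p(j,l')=1\ \text{ for all }l'\qquad\text{and}\qquad q(j',l)=1\ \text{ for all }j'.
\end{equation}

\emph{Necessity.} Raise all the verdicts of $H$ to $1$. By Lemma~\ref{lem:internal}, the result is $(U_K\otimes Y)\seq h$ for a pure $h$. Monotonicity and the chooser rule bound the verdicts of $G\seq H$ by $L(p)$. Lemma~\ref{lem:four} then gives the first half of~\eqref{eq:dom}. Raising the verdicts of $G$ gives the second half.

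\emph{Sufficiency.} Let $\bar G$ have the plays of $G$, and give every strategy the verdicts $E_G(j,-)$. Let $g:J\to Y$ be obtained from $\bar G$ by Lemma~\ref{lem:internal}. Write $V_j$ for $V_w$ when $w$ is the indicator function of $j$. Then
\[
 V_j\seq g\ \le\ U_J\seq g\ =\ \bar G^\theta\ =\ \bar G.
\]
Moreover $V_j\seq g$ rejects every strategy other than $j$, as we see by raising $g$ to a pure game. Hence $V_j\seq g\le G$. In the same way, starting from the verdicts $E_H(l,-)$, we obtain $h:K\otimes Y\to I$ with $(V_l\otimes Y)\seq h\le H$.

The composite of these two smaller games is $(V_j\otimes V_l)\seq r$, where $r:J\times K\to I$ has one strategy. By Lemma~\ref{lem:one}, the verdict of $r$ at the point $(j',l')$ is $p(j,l')q(j',l)$, which is $1$ by~\eqref{eq:dom}. Each of $V_j\seq\del$ and $V_l\seq\del$ is a duplicate of $S$ or of $\id_I$. So Lemma~\ref{lem:three} shows that $V_j\otimes V_l=V_w$ for some $w$ with $w(j,l)=1$. By Lemma~\ref{lem:referee} the composite accepts $(j,l)$, and by monotonicity so does $G\seq H$.
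\end{proof}

\section{Other variants of composition}

We give two applications, and then examples showing what happens when hypotheses are removed.

\begin{example}[Regret]
Let $M=[0,\infty]$ under maximum, with unit $0$, and let each player report its regret. For $\varepsilon\ge0$, put $\nu a=0$ if $a\le\varepsilon$ and $\nu a=a$ otherwise. This is a spread. By~\eqref{eq:closed}, a profile has verdict $0$ exactly when it is a Nash equilibrium in which each strategy is within $\varepsilon$ of optimal against all strategies of the others.

In contrast, $[0,\infty)$ under addition has no idempotent except its unit, and hence no nontrivial spread. Over a classical base, the law of~\cite{AGGKLN} is thus the only local law inducing this monoid.
\end{example}

\begin{example}[Subgame perfection]
The tension between subgame perfection and the tensor was observed by Hedges for particular definitions~\cite{Hthesis,Hmor}. Theorem~\ref{thm:two} gives an obstruction for all monotone Boolean laws at once. Build the market entry game over $\Set$ from the usual utility maximising decisions. Staying out pays $(0,2)$, and entering pays $(-1,-1)$ or $(1,1)$ according as the incumbent fights or accommodates. The unique subgame perfect equilibrium is (enter, accommodate). The Nash law also accepts (stay out, fight), and the dominance law accepts nothing. So, with these decisions, no monotone Boolean law computes subgame perfect equilibria.
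\end{example}

\begin{example}[Without monotonicity]
The set $\Bool$ is also a group with unit $1$. The corresponding pointwise law accepts a profile when an even number of components reject it. By Theorem~\ref{thm:local}, this law and those of Example~\ref{ex:two} are the only local Boolean laws over a classical base.
\end{example}

\begin{example}[Without duplication]
Modify the Nash law so that, when exactly one of two factors has a single strategy, its verdict is ignored. By induction, the verdict of an expression is the conjunction of the $e_i(\sigma)$ over the components with several strategies, or over all components if there are none such. So (L1) and (L2) hold, and (L3) holds for bijections. This rule is local and monotone, but does not have the form~\eqref{eq:law}. Thus invariance under bijections alone is not enough for Theorem~\ref{thm:local} or Theorem~\ref{thm:two}.
\end{example}

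\begin{example}[Four values]
Let $M=\Bool^2$. Use the Nash law in the first coordinate. In the second, use the dominance law with the extra conjunct $\min_{j',l'}\max(p_1(j',l'),q_1(j',l'))$, where $p_1,q_1$ are the first coordinates of the matrices. By induction, the second verdict of an expression is then the dominance verdict, together with the condition that at no profile do two different components reject in the first coordinate. This description does not depend on the bracketing, and the extra condition is vacuous when all components but one are pure. So we have a law, which is monotone but not local. For larger $M$, monotonicity therefore does not imply locality.
\end{example}

\begin{example}[A base which is not Markov]
Let $\cC$ have one object and the morphisms $\mathbb Z/2$, and let $M=\Bool$. Optics and contexts are both elements of $\mathbb Z/2$. Encode a game with one strategy and play $n$ as $(n,w)$, where $w(d)=E(d-n)$. For any commutative monoid structure $\star$ on $\Bool^{\mathbb Z/2}$ whose unit is the constant $1$, let both the composite and the tensor of $(n,w)$ and $(n',w')$ be $(n+n',w\star w')$. Applied profile by profile, this is a pointwise law. If $\star$ is cyclic of order four, it comes from no monoid structure on $\Bool$. So Theorem~\ref{thm:pointwise} does not extend to all symmetric monoidal bases.
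\end{example}

\section{Conclusions and future work}

The category of open games of Atkey et al.\ belongs to a family, indexed by spreads, which exists over every symmetric monoidal base. Over classical bases this family contains every local composition law and every monotone Boolean one. For pure and Bayesian open games with Boolean predicates, axioms (L1)--(L3) and monotonicity therefore leave only Nash equilibrium and dominant strategies. Any other composition rule has to give up one of these assumptions or change the data of a game.

Several questions remain open. We have not classified the monotone laws for larger posets of values, where nonlocal laws occur. Our converses use copying, so they do not cover bases of quantum channels. Finally, the best response and probabilistic games considered in~\cite{AGGKLN} have equilibrium functions of other types, and it would be interesting to determine their composition laws too.

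\end{document}
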